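\documentclass[review]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\btau}{\boldsymbol\tau}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\St}{S_{\boldsymbol\tau}}
\newcommand{\nt}{\mathbf{n}_{\boldsymbol\tau}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Cross}{Cross}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Optimal Binning Theorem for the Normalized
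Unexplained Variance (nUV) Dissimilarity Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The normalized unexplained variance (nUV), also called Matching by Tone
Mapping, compares a window to a template through a binning of the template.
Fazekas and Kov\'acs showed that, in first-order approximation, the binning
that best separates distorted templates from noise maximizes the inner product
of its projection matrix with the cross-product matrix of the distortion. Their
proof calculates the expected numerator and denominator of the measure for both
kinds of window. We prove the theorem, in the same generality, without
calculating any of these four quantities. It follows in a few lines from one
observation: the projection matrices of two binnings with equally many bins
differ by a matrix of trace zero, so white noise cancels when they are compared.
The same cancellation gives the k-means rule for spherical distortions and, for
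Gaussian noise, a criterion that involves no approximation.
\end{abstract}

\begin{keyword}
template matching\sep matching by tone mapping\sep normalized unexplained
variance\sep optimal binning\sep orthogonal projection
\end{keyword}
\end{frontmatter}

\section{Introduction}

A pattern rarely reaches a recognition system unchanged. Its intensities are
altered by the conditions of acquisition, and the sensor adds noise. A useful
dissimilarity measure has to tolerate both effects while still rejecting windows
that do not contain the pattern. When the measure works by grouping intensities,
its tuning connects two fields, template matching and clustering.

\emph{Results in template matching.} Hel-Or, Hel-Or and David \cite{mtm}
introduced Matching by Tone Mapping (MTM), which fits the window by a piecewise
constant or piecewise linear function of the template and reports the normalized
residual. Elboher, Werman and Hel-Or \cite{laplacian} identified MTM as a
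special case of a distance built on the graph Laplacian. Fazekas and Kov\'acs
\cite{fk} named the measure \emph{normalized unexplained variance} (nUV) and
asked where the bin boundaries should be placed. Their main result
\cite[Theorem 1]{fk} reduces this question to the maximization of a Frobenius
inner product. It is obtained from a lemma on the entries of the projection
matrix and two propositions on expected dissimilarities, proved in three
appendices.

\emph{Results in clustering and regression.} Zha et al.\ \cite{zha} wrote the
k-means problem as the maximization of a trace. It is also known that, for a
fixed number of clusters, adding a multiple of the identity to the Gram matrix
does not change the optimal clustering. This is the constant shift of Roth et
al.\ \cite{roth} and the diagonal shift of Dhillon, Guan and Kulis
\cite{dhillon}. Its counterpart in regression underlies the $C_p$ statistic of
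Mallows \cite{mallows}: the contribution of white noise to the expected residual
depends on the fitted subspace only through its dimension. We borrow this idea
and make no claim to it. Our point is that it suffices for the whole optimal
binning theorem.

This note contributes the following.
\begin{enumerate}
\item We prove \cite[Theorem 1]{fk} by comparing two binnings directly. The
complete argument consists of the proofs of Lemma \ref{lem-diff} and Theorem
\ref{th-main}, and it invokes no result of \cite{fk} or of the other papers
cited.
\item We derive the k-means rule \cite[Theorem 2]{fk} from the same lemma.
\item As a by-product, we show that for Gaussian noise the comparison can be
made without the first-order approximation.
\end{enumerate}

Section \ref{sec-nuv} recalls the measure. Section \ref{sec-opt} describes the
statistical model and proves the two theorems. Section \ref{sec-comp} relates
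the argument to the original one, and Section \ref{sec-conc} concludes.

\section{Brief Review of the nUV Measure and Problem Formulation}
\label{sec-nuv}

Our notation stays close to that of \cite{fk}. Vectors are set in boldface,
$\bt\in\mathbb{R}^d$ is a fixed template with $d\geq 2$, $I$ is the identity
matrix and $\one$ is the vector of ones. The Frobenius inner product is
$\langle X,Y\rangle_F=\tr(X^TY)$, and $\var(\bx)$ is the empirical variance of
the coordinates of $\bx$, with divisor $d$.

\subsection{The piecewise constant measure}

A \emph{binning} divides the range of $\bt$ into $b$ intervals, each containing
some coordinate of $\bt$. Its \emph{slice matrix} $S\in\{0,1\}^{d\times b}$ has
$S_{ik}=1$ exactly when $\bt_i$ lies in interval $k$. The columns of $S$ are
non-zero and have disjoint supports, so they are linearly independent, and
$A=S(S^TS)^{-1}S^T$ is the orthogonal projection onto their span. The
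dissimilarity of a window $\bx\in\mathbb{R}^d$ from the template is
\begin{equation}
\label{eq-nuv}
D_A(\bx)=\min_{\boldsymbol\beta\in\mathbb{R}^b}
\frac{\Vert S\boldsymbol\beta-\bx\Vert^2}{d\var(\bx)}
=\frac{\Vert A\bx-\bx\Vert^2}{d\var(\bx)}.
\end{equation}

\subsection{The comparison of two binnings}

Fix $b$, at most the number of distinct coordinates of $\bt$, and let
$\mathcal{A}(\bt,b)$ be the finite set of matrices $A$ arising from binnings
with $b$ bins. The problem is to select the best element of this set. For that
purpose it is enough to know how any two elements differ.

\begin{lemma} (On the difference of two binnings)
\label{lem-diff}
If $A,B\in\mathcal{A}(\bt,b)$ and $\bx\in\mathbb{R}^d$, then
\begin{equation}
\label{eq-diff}
\langle A-B,I\rangle_F=0,\qquad
\Vert B\bx-\bx\Vert^2-\Vert A\bx-\bx\Vert^2=\langle A-B,\bx\bx^T\rangle_F .
\end{equation}
\end{lemma}
\begin{proof}
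We have $\tr A=\tr\big((S^TS)^{-1}S^TS\big)=b$, and $A^T=A=A^2$ gives
$\Vert A\bx-\bx\Vert^2=\bx^T\bx-\bx^TA\bx$. Write the same two equations for $B$
and subtract.
\end{proof}

\section{A short derivation of the optimal binning}
\label{sec-opt}

We first state the model and the optimality criterion, both due to \cite{fk},
and then prove the theorems.

\subsection{The model of distortion and noise}

Two random windows are to be distinguished: a window $\bxi$ of pure noise, and a
noisy, distorted template
\[
\bw=\bu+\bzeta,\qquad \bu_i=\mathcal{M}(\bt_i).
\]
Here $\mathcal{M}$ is an arbitrary random real function with finite second
moments. The vectors $\bxi$ and $\bzeta$ are white noise independent of
$\mathcal{M}$: the coordinates of each are independent and identically
distributed, with mean $0$ and variance $0<\sigma^2<\infty$. The zero mean is no
restriction, since adding a constant to all coordinates changes neither the
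numerator nor the denominator of (\ref{eq-nuv}).

The template may contain ties. Let $\btau$ list its distinct values in
increasing order, let $\St$ be the slice matrix with one bin for each value, and
put $\bmm_j=\mathcal{M}(\btau_j)$ and $\Cross(\bmm)=\E\,\bmm\bmm^T$. Since
$\bu=\St\bmm$, the matrix appearing in \cite[Theorem 1]{fk} is
\[
K=\St\Cross(\bmm)\St^T=\E\,\bu\bu^T .
\]

\subsection{The optimality criterion and its first-order approximation}

The first-order approximation of \cite{fk} replaces the expectation of a ratio
by the ratio of the expectations. For a random window $\bx$, it replaces
$\E D_A(\bx)$ by
\[
\widetilde{D}_A(\bx)=\frac{\E\Vert A\bx-\bx\Vert^2}{\E[d\var(\bx)]}.
\]
For $\bx=\bw$ and $\bx=\bxi$ the denominator is positive, because
$\E(\bx_1-\bx_2)^2\geq 2\sigma^2>0$.

\begin{definition} (Optimal binning \cite{fk})
The \emph{discrimination power} of a binning is
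$\Delta(A)=\E D_A(\bxi)-\E D_A(\bw)$. A binning is \emph{optimal in first order}
if it maximizes
$\widetilde{\Delta}(A)=\widetilde{D}_A(\bxi)-\widetilde{D}_A(\bw)$ over
$\mathcal{A}(\bt,b)$.
\end{definition}

\subsection{Analysis of the model}

\begin{theorem} (On the optimal binning; Fazekas and Kov\'acs
\cite[Theorem 1]{fk})
\label{th-main}
Over $\mathcal{A}(\bt,b)$, the maximizers of
$\langle A,\St\Cross(\bmm)\St^T\rangle_F$, the minimizers of
$\widetilde{D}_A(\bw)$ and the maximizers of $\widetilde{\Delta}(A)$ are the
same.
\end{theorem}
\begin{proof}
As $\bzeta$ is centered, white and independent of $\bu$, we have
$\E\,\bw\bw^T=K+\sigma^2I$. Hence, for any $A,B\in\mathcal{A}(\bt,b)$, Lemma
\ref{lem-diff} gives
\begin{equation}
\label{eq-main}
\widetilde{D}_B(\bw)-\widetilde{D}_A(\bw)
=\frac{\langle A-B,\,K+\sigma^2I\rangle_F}{\E[d\var(\bw)]}
=\frac{\langle A,K\rangle_F-\langle B,K\rangle_F}{\E[d\var(\bw)]}.
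\end{equation}
Pure noise is the case $\bu=\mathbf{0}$, $K=0$, so
$\widetilde{D}_B(\bxi)=\widetilde{D}_A(\bxi)$. Therefore (\ref{eq-main}) also
equals $\widetilde{\Delta}(A)-\widetilde{\Delta}(B)$. The denominator is
positive, so the three criteria rank $A$ and $B$ in the same way.
\end{proof}

The proof never looks at the entries of $S$. It thus applies to any family of
regression matrices with $b$ linearly independent columns, including the
piecewise linear variant of \cite{mtm} whenever its slice matrices have full
column rank.

A spherical distortion adds a second multiple of the identity, which cancels
just like the first.

\begin{theorem} (On spherical distortions; Fazekas and Kov\'acs
\cite[Theorem 2]{fk})
\label{th-kmeans}
Suppose that $\bt$ has distinct coordinates, $\E\,\bmm=\btau$ and
$\Cov(\bmm)=s^2I$. A binning is optimal in first order if and only if it solves
the k-means problem with $b$ clusters for the coordinates of $\bt$.
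\end{theorem}
\begin{proof}
Now $\St$ is a permutation matrix, so $K=\bt\bt^T+s^2I$. By Lemma
\ref{lem-diff},
\[
\langle A-B,K\rangle_F=\Vert B\bt-\bt\Vert^2-\Vert A\bt-\bt\Vert^2 .
\]
By Theorem \ref{th-main}, the optimal binnings are those minimizing
$\Vert A\bt-\bt\Vert^2=\min_{\boldsymbol\beta}\Vert
S\boldsymbol\beta-\bt\Vert^2$, which is the k-means cost of the bins.

It remains to recall why clusters other than intervals cannot do better (cf.\
\cite{fisher}). Given any clustering, send each coordinate to its nearest
center, breaking ties to the left. This produces at most $b$ intervals, which
can be split until there are exactly $b$. Neither step increases the cost.
\end{proof}

If instead $\E\,\bmm=\mathbf{0}$, then $K=s^2I$ and all binnings are equally
good in first order. This is the ``no free lunch'' observation of \cite{fk}.

\section{Comparison and Discussion}
\label{sec-comp}

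Nothing in this section or in the appendices is used in the proofs above.

\subsection{The steps that are no longer needed}

The only earlier proof of Theorem \ref{th-main} that we have seen is the one in
\cite{fk}; the text of the later journal article \cite{fk-journal} was not
available to us. That proof is also elementary, but it needs three preparatory
results.

\emph{The entries of the projection matrix} are determined in
\cite[Lemma 1]{fk}. Here only the trace of the projection is used.

\emph{The noise window} is treated in \cite[Proposition 1]{fk} by expanding the
numerator, reducing a triple sum over the entries of $A$, and computing the
expected empirical variance. Here it is the case $K=0$ of (\ref{eq-main}).

\emph{The distorted window} is treated in \cite[Proposition 2]{fk} by a second
expansion of the numerator and a second evaluation of the denominator, both of
which keep track of the multiplicities of tied values. Here the terms common to
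all binnings cancel before any expectation is taken. The denominator enters only
through its sign, and ties need no attention.

The closed forms of \cite{fk} remain useful for predicting the scores
themselves. We rederive them to confirm that $\widetilde{D}_A(\bw)$ is precisely
the expression minimized there.

\begin{proposition} (On the closed forms; \cite[Propositions 1 and 2]{fk})
\label{st-closed}
Let $\nt=\St^T\one$, and let $\bmm^2$ be the coordinate-wise square of $\bmm$.
Then $\widetilde{D}_A(\bxi)=(d-b)/(d-1)$ and
\[
\widetilde{D}_A(\bw)=
\frac{\langle\nt,\E\,\bmm^2\rangle-\langle A,K\rangle_F+\sigma^2(d-b)}
{\langle\nt,\E\,\bmm^2\rangle-\frac1d\,\nt^T\Cross(\bmm)\nt+\sigma^2(d-1)} .
\]
\end{proposition}
\begin{proof}
The calculation is given in \ref{app-closed}.
\end{proof}

\subsection{A note on the exact criterion}

Since the comparison requires no closed forms, it can be applied to the exact
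expectations as well. Let $H=I-\one\one^T/d$ be the centering matrix, so that
$\Vert H\bx\Vert^2=d\var(\bx)$. As $A\one=B\one=\one$ and both matrices are
symmetric,
\begin{equation}
\label{eq-center}
H(A-B)H=A-B .
\end{equation}

\begin{proposition} (On the exact criterion under Gaussian noise)
\label{st-exact}
Let $d\geq3$ and let the noise be Gaussian. There is a positive function
$\omega$ on $[0,\infty)$, determined by $d$ and $\sigma$, such that for all
$A,B\in\mathcal{A}(\bt,b)$,
\begin{align*}
\Delta(A)-\Delta(B)&=\E D_B(\bw)-\E D_A(\bw)\\
&=\big\langle A-B,\;\E\big[\omega(\Vert H\bu\Vert)\,H\bu\bu^TH\big]\big\rangle_F .
\end{align*}
\end{proposition}
\begin{proof}
The argument is given in \ref{app-exact}.
\end{proof}

Under Gaussian noise, then, the approximation only changes the weights given to
distortions of different contrast. If $\var(\bu)$ is not random, the weight is
constant, and by (\ref{eq-center}) the binnings of Theorem \ref{th-main}
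maximize $\Delta$ itself. The same is true of the k-means binnings of Theorem
\ref{th-kmeans} when the distortion is also Gaussian. In that case $\bw$ is
$\bt$ plus Gaussian white noise of variance $s^2+\sigma^2$, and the second
equality of the proposition applies with $\bt$ in place of $\bu$.

\section{Conclusions}
\label{sec-conc}

White noise adds a multiple of the identity to the second moment matrix of a
window, and the difference of two binning projections of equal rank is
orthogonal to the identity. These two facts prove the optimal binning theorem of
Fazekas and Kov\'acs for every template, distortion and noise distribution
admitted by their model. They also account for the k-means rule, and the same
cancellation shows that this rule is exact when both the spherical distortion
and the noise are Gaussian.

\appendix

\section{Proof of Proposition \ref{st-closed}}
\label{app-closed}
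\begin{proof}
For any orthogonal projection $P$,
\[
\E\Vert P\bw-\bw\Vert^2=\langle I-P,K+\sigma^2I\rangle_F
=\tr K-\langle P,K\rangle_F+\sigma^2(d-\tr P).
\]
The choice $P=A$ gives the numerator, and $P=\one\one^T/d$ gives the
denominator. Here $\tr K=\langle\nt,\E\,\bmm^2\rangle$ because
$\St^T\St=\operatorname{diag}(\nt)$, and $\one^TK\one=\nt^T\Cross(\bmm)\nt$.
Setting $\bmm=\mathbf{0}$ gives the value for $\bxi$.
\end{proof}

\section{Proof of Proposition \ref{st-exact}}
\label{app-exact}
Moment identities of the form (\ref{eq-moment}) below are familiar from the
theory of shrinkage estimators \cite{judge}. We prove the one we need.

\begin{proof}
Put $\by=H\bw$, which is almost surely non-zero. By Lemma \ref{lem-diff} and
(\ref{eq-center}),
\begin{equation}
\label{eq-pointwise}
D_B(\bw)-D_A(\bw)=\Big\langle A-B,\frac{\by\by^T}{\Vert\by\Vert^2}\Big\rangle_F,
\qquad \langle A-B,H\rangle_F=0 .
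\end{equation}
Condition on $\bu$, let $r=\Vert H\bu\Vert$, and choose an orthonormal basis
$\be_1,\dots,\be_{d-1}$ of the range of $H$ with $H\bu=r\be_1$. In this basis
the coordinates $y_1,\dots,y_{d-1}$ of $\by$ are independent normal variables
with variance $\sigma^2$ and means $r,0,\dots,0$. Their distribution is
invariant under sign changes and permutations of $y_2,\dots,y_{d-1}$. Hence, for
some scalar $\alpha(r)$,
\begin{equation}
\label{eq-moment}
\E\Big[\frac{\by\by^T}{\Vert\by\Vert^2}\,\Big|\,\bu\Big]
=\alpha(r)H+\gamma(r)\be_1\be_1^T,\qquad
\gamma(r)=\E\Big[\frac{y_1^2-y_2^2}{\Vert\by\Vert^2}\,\Big|\,\bu\Big].
\end{equation}
Clearly $|\gamma|\leq1$, and $\gamma(0)=0$ by symmetry. For $r>0$, the density
of the coordinates is $g(\Vert\by\Vert)e^{cy_1}$, with $c=r/\sigma^2$ and a
positive function $g$. Averaging first over the sign of $y_1$ and then over the
exchange of $y_1$ and $y_2$, we obtain
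\[
\gamma(r)=\frac12\int_{\mathbb{R}^{d-1}}
\frac{(y_1^2-y_2^2)(\cosh cy_1-\cosh cy_2)}{\Vert\by\Vert^2}\,
g(\Vert\by\Vert)\,\mathrm{d}\by>0,
\]
since the integrand is positive whenever $|y_1|\neq|y_2|$.

Define $\omega(r)=\gamma(r)/r^2$ for $r>0$, and $\omega(0)=1$. Then
$\gamma(r)\be_1\be_1^T=\omega(r)H\bu\bu^TH$, and this matrix is bounded.
Substituting (\ref{eq-moment}) into (\ref{eq-pointwise}) and averaging over
$\bu$ proves the second equality of the proposition. Its case $\bu=\mathbf{0}$
gives $\E D_A(\bxi)=\E D_B(\bxi)$, which proves the first.
\end{proof}

\end{document}
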